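# The Cost of Targeting a Random Projection Is $1+\delta$ Degrees of Freedom per Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how much noise is fitted when the response is used twice, first to aim a random projection and then to estimate a regression on it. Targeted random projection (TARP) retains each predictor with probability proportional to the $\delta$th power of its marginal correlation, and compresses the survivors to $m$ dimensions. Screening at a threshold can inflate the fitted noise by the logarithm of the number of predictors. We show that TARP fits at most $(1+\delta+o(1))m\sigma^2$ of noise as $m\to\infty$, uniformly over all designs, all mean vectors and any number of predictors. The constant $1+\delta$ cannot be improved. The same factor holds for least squares and ridge regression after randomized screening, simultaneously over all penalties. A monotone inclusion rule admits a dimension-free bound exactly when it satisfies a doubling condition. No such bound exists for the principal component version of TARP.

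**Some key words:** Degrees of freedom; Random projection; Screening; Selection bias; Volume sampling.

**Short title:** The Cost of Targeting

## 1 Introduction

We study the fit of a response $y\in\mathbb R^n$ on a few linear combinations of $p$ arbitrarily dependent predictors, when the combinations are chosen after looking at $y$. Least squares on $m$ independent combinations chosen without $y$ has variance $m\sigma^2$. This is the starting point for the analysis of random projections (Thanei, Heinze and Meinshausen, 2017). Combinations chosen using $y$ also line up with the noise, and the variance can be much larger.

The effect is well documented for marginal screening (Freedman, 1983; Fan and Lv, 2008). The best $k\ll p$ of $p$ orthogonal null predictors fit about $2k\sigma^2\log(p/k)$ of noise. Tibshirani (2015) studies the degrees of freedom spent on searches of this kind, and Fan, Shao and Zhou (2018) obtain the distribution of maximal spurious correlations. Inference can be repaired by protecting against all selections (Berk et al., 2013) or by conditioning on the observed one (Lee and Taylor, 2014). Neither changes the amount of noise in the fit.

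A second line of work randomizes the selection (Tian and Taylor, 2018). Russo and Zou (2020) bound the squared error of a selected statistic through the mutual information between the selection and the data. For a uniform choice among the top $k$ of $p$ independent null statistics, this information is $\log(p/k)$. Zrnic and Jordan (2023) stabilize marginal screening by adding Laplace noise, at a scale that grows with $p$.

Mukhopadhyay and Dunson (2020) randomize in a different way. Their randomized independence screening (RIS) keeps predictor $j$ with probability proportional to $|r_j|^\delta$, where $r_j$ is its sample correlation with $y$. TARP then applies a random projection (RIS-RP) or a principal component projection (RIS-PCR). Their theory concerns posterior contraction, under assumptions on the distribution of the screened set and on the growth of $p$. Parzer, Filzmoser and Vana-Gür (2023) develop a related method, and prove a risk comparison for a projection built from the true coefficients. Neither paper determines the cost of reusing $y$.

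We show that the worst-case cost for RIS-RP is asymptotically a factor of $1+\delta$. The bound involves neither $p$, nor the correlations among predictors, nor the signal, nor the number of predictors that survive the screen. To our knowledge, no bound with this uniformity was available for marginal screening and fitting on the same response.

## 2 The Method and Its Fitted Noise

Let $X$ be a fixed $n\times p$ matrix with unit columns $a_1,\ldots,a_p$, and let
$$y=\mu+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I).$$
The mean $\mu\in\mathbb R^n$ is arbitrary. Centering is accommodated by working in the orthogonal complement of the constant vector. Put $z_j=a_j^\top y$. For $s\subset\{1,\ldots,p\}$, let $X_s$ be the corresponding submatrix, $K_s=X_sX_s^\top$, and $P_s$ the orthogonal projection on its column space.

### 2.1 Screening and projection

**Screening.** Given $y$, each $j$ enters a set $\gamma$ independently, with probability
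$$q_j=\phi\{|z_j|/N(y)\}.$$

**Assumption (C1)** $N$ is a nonzero seminorm. The profile $\phi:(0,\infty)\to[0,1]$ is nondecreasing, and $\phi(r)/r^\delta$ is nonincreasing for some $\delta\ge0$.

The default RIS has $\phi(r)=\min(1,r^\delta)$ and $N(y)=\max_j|z_j|$. Taking $N(y)=r_0\|y\|$ instead gives a soft version of screening at correlation $r_0$.

**Random projection.** RIS-RP regresses $y$ on $Z=X_\gamma R^\top$, where $R$ is $m\times|\gamma|$. Let $P$ be the orthogonal projection on the column space of $Z$.

**Assumption (C2)** Given $(y,\gamma)$, the entries of $R$ are i.i.d. from a fixed sub-Gaussian law with mean 0 and variance 1.

Constants $c,C>0$ depend at most on the sub-Gaussian norm of this law. They are absolute for the three-point laws recommended for TARP.

### 2.2 Fitted noise

The error of the least squares fit splits exactly as
$$\|Py-\mu\|^2=\|(I-P)\mu\|^2+\|P\epsilon\|^2. \tag{1}$$
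We call $\|P\epsilon\|^2$ the fitted noise. When $\mu=0$, its expectation divided by $\sigma^2$ is the usual covariance degrees of freedom.

We also consider ridge regression on the screened predictors. Its hat matrix and nominal degrees of freedom are
$$H_\lambda=K_\gamma(K_\gamma+\lambda I)^{-1},\qquad D_\lambda=\operatorname{tr}H_\lambda,$$
with $H_0=P_\gamma$. Note that $\|H_\lambda\epsilon\|^2\le\epsilon^\top H_\lambda\epsilon$.

## 3 Theory on Fitted Noise

All proofs are in the Appendix.

### 3.1 The Case without Projection

**Theorem 1.** *Let (C1) hold, and let $\kappa\in(0,1]$ and $\alpha\in(0,1)$. For every $X$ and $\mu$, with probability at least $1-\alpha$, simultaneously for all $\lambda\ge0$,*
$$\frac{\epsilon^\top H_\lambda\epsilon}{\sigma^2}\le(1+\kappa)(1+\delta)D_\lambda+\frac C\kappa\log\frac{(2+\delta)(1+D_\lambda)}{\alpha}.$$

At $\lambda=0$ this gives a confidence ball for the selected target $P_\gamma\mu$, centered at $P_\gamma y$. Its squared radius has leading term $(1+\delta)\sigma^2\operatorname{rank}(X_\gamma)$, whatever $p$ is.

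**Remark 1.** If $N(y)$ is replaced by a positive constant and $\lambda>0$ is fixed, there is no remainder. For every $X$ and $\mu$,
$$E\,\epsilon^\top H_\lambda\epsilon\le(1+\delta)\sigma^2ED_\lambda .$$

### 3.2 The Case with Projection

**Theorem 2.** *Let (C1)–(C2) hold. For all $n,p,m\ge1$ and every $X$ and $\mu$,*
$$E\|P\epsilon\|^2\le(1+\delta)\sigma^2\left\{m+C\sqrt{m\log(2m)}\right\}. \tag{2}$$

**Remark 2.** The posterior mean fit of TARP is $Ty$, with $T=Z(Z^\top Z+I)^{-1}Z^\top$, and $\|T\epsilon\|\le\|P\epsilon\|$. Let $\bar T$ be the average of such matrices over any number of replicates of dimension at most $m$. By convexity, the right side of (2) also bounds $E\|\bar Ty-\bar T\mu\|^2$. Thus the theorem covers the aggregated estimator.

For lower bounds, take $N(y)=\max_j|z_j|$. Let $\mathcal V(\phi,m)$ be the supremum of $E\|P\epsilon\|^2/\sigma^2$ over $n,p,X$ and $\mu$.

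**Theorem 3.** *Consider the default RIS with $\delta>0$, and let (C2) hold.*

*(a) For RIS-RP, $\mathcal V(\phi,m)\ge(1+\delta)m$ for every $m$. Consequently $\mathcal V(\phi,m)/m\to1+\delta$ as $m\to\infty$.*

*(b) Let $P^{\rm PC}$ be the projection on the leading left singular vector of $X_\gamma$, as in RIS-PCR with one component. For every $n\ge2$ and $\mu=0$, $\ \sup_{p,X}E\|P^{\rm PC}\epsilon\|^2=n\sigma^2$.*

### 3.3 The Case with General Inclusion Probabilities

Now let $\phi$ be any nondecreasing profile with $\phi(1)=1$. Define its doubling index
$$\Delta=\sup\left\{\log_2\frac{\phi(r)}{\phi(r/2)}:\ 0<r\le1,\ \phi(r)>0\right\}\in[0,\infty].$$

**Theorem 4.** *Under (C2),*
$$c(1+\Delta)\le\sup_{m\ge1}\frac{\mathcal V(\phi,m)}m\le C(1+\Delta).$$

Hard thresholds have $\Delta=\infty$, and so does a profile such as $e^{1-1/r}$. A profile with finite index satisfies $\phi(r)\ge(r/2)^\Delta$ on $(0,1]$. Hence, up to constants in the cost and in the argument, power laws are the most selective profiles available at a given cost.

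### 3.4 Discussion of Results

With $\delta=2$, as in the simulations of Mukhopadhyay and Dunson, each projected dimension costs asymptotically at most three degrees of freedom. RIS-PCR has no such protection, since a single component can fit all the noise. This is consistent with their GEUVADIS analysis. There, at $\delta=2$ and $n=200$, nominal 50% intervals had coverage 0.39 for RIS-RP and 0.06 for RIS-PCR.

The saving over thresholding need not be paid back in the first term of (1). Take an orthonormal design with $p=n$, $\mu=\sigma\sqrt n\,a_1$ and $q_j=\min(1,\sqrt n\,z_j^2/\|y\|^2)$. With probability tending to one, RIS keeps $a_1$ and $k\sim\sqrt n/2$ other predictors. By Theorem 1, least squares on them has total error at most $(3+o(1))k\sigma^2$. Keeping the same number of predictors by thresholding gives error $(1+o(1))k\sigma^2\log n$.

Our results concern Gaussian noise and fitted values at the observed design. They do not bound the approximation term in (1), which necessarily depends on the signal. We do not know whether the remainder in (2) can be removed.

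## 4 Appendix

By rescaling, we take $\sigma=1$.

### 4.1 Some Useful Results

We use three published facts.

**(F1)** Let $w$ be a centered, possibly degenerate, Gaussian vector, and let $B$ be a symmetric convex set. Then $t\mapsto\Pr(tx+w\in B)$ is even and log-concave, and hence nonincreasing for $t\ge0$ (Anderson, 1955; Prékopa, 1973).

**(F2)** For a log-concave random vector $y$ and a seminorm $N$ with $EN(y)>0$, we have $\Pr\{N(y)\le rEN(y)\}\le Cr$ for $r>0$ (Latała, 1999).

**(F3)** Let $g$ have independent entries as in (C2), let $0\preceq B\preceq I$ with $\operatorname{tr}B\le D$, and let $0<L\le D$. Then $\Pr(|g^\top Bg-\operatorname{tr}B|>\sqrt{LD})\le2e^{-cL}$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

Let $\mathcal U$ be the class of mixtures, with respect to nonnegative measures, of indicators of symmetric convex subsets of $\mathbb R^n$. It is closed under products and mixtures. It contains every nonnegative nonincreasing function of $|z_j|$.

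**Lemma 1.** *Suppose $p_s(y)=h_s(y)\prod_{j\in s}|z_j|^\delta$ with $h_s\in\mathcal U$, and $\sum_sp_s(y)\le1$ almost everywhere. Then for every $\mu$ and $t\ge1$, with $\theta=(1-t^{-2})/2$,*
$$\sum_st^{-(1+\delta)|s|}\,E\left\{p_s(y)e^{\theta\|P_s\epsilon\|^2}\right\}\le1 .$$

*Proof.* Fix $s$. Put $r=\operatorname{rank}P_s\le|s|$, $w=(I-P_s)\epsilon$ and $x=\mu/t+P_s\epsilon$. The law of $tP_s\epsilon+w$ has density $t^{-r}e^{\theta\|P_s\epsilon\|^2}$ with respect to that of $\epsilon$. Therefore
$$t^{-r}E\{p_s(y)e^{\theta\|P_s\epsilon\|^2}\}=E\,p_s(tx+w).$$
For $j\in s$ we have $a_j^\top w=0$. So the product in $p_s(tx+w)$ equals $t^{\delta|s|}\prod_{j\in s}|a_j^\top x|^\delta$, which depends only on $x$. Since $w$ is independent of $x$, (F1) gives $E\{h_s(tx+w)\mid x\}\le E\{h_s(x+w)\mid x\}$. Hence
$$E\,p_s(tx+w)\le t^{\delta|s|}E\,p_s(x+w)=t^{\delta|s|}E\,p_s(\mu/t+\epsilon).$$
The last expectations sum to at most one over $s$. ∎

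We next write a ridge smoother as an average of projections on subsets. Fix a set $A$ and put $K=K_A$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$. Let $v_s=\det(X_s^\top X_s)$, with $v_\emptyset=1$, and let $e_k(K)=\sum_{s\subset A,|s|=k}v_s$. This is the $k$th elementary symmetric function of the eigenvalues.

For $u>0$, let $\mathcal I$ contain each $i\le n$ independently with probability $\pi_i=u\lambda_i/(1+u\lambda_i)$. Let $\Pi_{\mathcal I}$ be the projection on the corresponding eigenvectors. The following lemma is known for determinantal sampling; see Dereziński, Khanna and Mahoney (2020).

**Lemma 2.** *For every $k$,*
$$\sum_{s\subset A,\,|s|=k}\frac{u^kv_s}{\det(I+uK)}P_s=E\left[\Pi_{\mathcal I}1\{|\mathcal I|=k\}\right].$$
*In particular, if $\Pr(S=s)=u^{|s|}v_s/\det(I+uK)$ for $s\subset A$, then $EP_S=uK(I+uK)^{-1}$ and $E|S|=\operatorname{tr}EP_S$.*

*Proof.* For a unit vector $b$, $v_s(1-b^\top P_sb)=\det\{X_s^\top(I-bb^\top)X_s\}$. The sum of these minors over $|s|=k$ depends on $X_A$ only through $K$, and so does $\sum_{|s|=k}v_s$. We may therefore replace the columns by orthogonal eigenvectors of lengths $\sqrt{\lambda_i}$, for which the identity is immediate. ∎

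The volume sampling probability $v_s/e_k(K)$ is not in a form to which Lemma 1 applies. We dominate it by one that is. For $|s|=k\ge1$, define
$$\xi_s(K)=v_s\int_0^\infty\frac{u^{k-1}\operatorname{tr}\{P_s(I+uK)^{-1}\}}{\det(I+uK)}\,du .$$

**Lemma 3.** *For every $A$ and $k\ge1$:*

*a.* $\sum_{s\subset A,|s|=k}\xi_s(K_A)\le1$.

*b. If $s\subset A$, $|s|=k$ and $v_s>0$, then* $v_s/e_k(K_A)\le2k\,\xi_s(K_A)$.

*c. There is a nonnegative measure $\nu_s$ on $(0,1]^p$, not depending on $A$, with* $\xi_s(K_A)=\int\prod_{j\in A}w_j\,\nu_s(dw)$.

*Proof.* Let $\Phi(u)=\Pr(|\mathcal I|\ge k)$. Since $u\,d\pi_i/du=\pi_i(1-\pi_i)$,
$$u\Phi'(u)=\sum_i(1-\pi_i)\Pr(i\in\mathcal I,\,|\mathcal I|=k)\le k\Pr(|\mathcal I|=k). \tag{3}$$
The matrix $(I+uK)^{-1}$ has eigenvalues $1-\pi_i$. By Lemma 2 and the equality in (3), the sum in part a equals $\int_0^\infty\Phi'(u)\,du\le1$.

In part b, $K$ has rank at least $k$, so $\Phi$ increases from 0 to 1. The trace against a rank $k$ projection is at least the sum of the $k$ smallest eigenvalues. With a union bound, this gives
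$$\operatorname{tr}\{P_s(I+uK)^{-1}\}\ge\sum_{i\le k}(1-\pi_i)\ge1-\Phi(u).$$
Also $u^ke_k(K)/\det(I+uK)=\Pr(|\mathcal I|=k)\ge u\Phi'(u)/k$. Therefore
$$\xi_s(K)\ge\frac{v_s}{k\,e_k(K)}\int_0^\infty(1-\Phi)\Phi'\,du=\frac{v_s}{2k\,e_k(K)} .$$

For part c, let $\zeta$ be a standard complex Gaussian vector in $\mathbb C^n$. Then
$$\frac{\operatorname{tr}\{P_s(I+uK)^{-1}\}}{\det(I+uK)}=E\left(\|P_s\zeta\|^2e^{-u\zeta^*K\zeta}\right).$$
Take $w_j=\exp(-u|a_j^\top\zeta|^2)$, so that $e^{-u\zeta^*K\zeta}=\prod_{j\in A}w_j$. ∎

The last lemma compares a random projection with ridge regression. Approximations of this kind appear in Dereziński, Liang, Liao and Mahoney (2020) and LeJeune et al. (2024). We need a one-sided relative bound with no condition on the spectrum. The proof is a barrier argument in the spirit of Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013).

**Lemma 4.** *Fix $\gamma$ and $v\in\mathbb R^n$. For $i\ge0$, put*
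$$L_i=C_1\{\log(2m)+i\},\qquad d_i=m+12\sqrt{L_im}+100L_i .$$
*Let $H^{(i)}=H_\lambda$ for the smallest $\lambda\ge0$ with $D_\lambda\le d_i$. Under (C2), for a sufficiently large constant $C_1$,*
$$E_R\|Pv\|^2\le v^\top H^{(0)}v+\frac Cm\sum_{i\ge1}2^{-i}\,v^\top H^{(i)}v .$$

*Proof.* Reveal the rows $g_1,\ldots,g_m$ of $R$ one at a time. For each $i$ we construct a run of $m$ steps, which may fail, and a nonnegative supermartingale $Y_0,\ldots,Y_m$ with the following properties.

(i) $Y_0=v^\top H^{(i)}v$, and $Y_m\ge\|Pv\|^2$ if the run does not fail.

(ii) Given the past, the run fails at step $l$ with probability at most $4e^{-cL_i}$.

(iii) Given the past, the second moment of $Y_l$ is at most $CY_{l-1}^2$.

If the chosen $\lambda$ is zero, take $Y_l=v^\top P_\gamma v$ and declare no failure. Otherwise $D_\lambda=d_i$, and we proceed as follows, writing $L=L_i\ge1$ and $X=X_\gamma$.

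*The state.* The state consists of the span $V$ of the revealed vectors $Xg_l$, and a number $u>0$. Initially $V=\{0\}$ and $u=1/\lambda$. Define the symmetric matrix $G$ by
$$x^\top Gx=\min_{w\in V,\ \beta}\left\{\|x-w-\sqrt u\,X\beta\|^2+\|\beta\|^2\right\}.$$
Equivalently, $G$ vanishes on $V$ and equals $(I+uQXX^\top Q)^{-1}$ on $V^\perp$, where $Q$ projects on $V^\perp$. Put
$$F=uX^\top GX,\qquad b=\sqrt u\,X^\top Gv,\qquad D=\operatorname{tr}F,\qquad Y=\|v\|^2-v^\top Gv .$$
Then $0\preceq F\preceq I$ and $Y\ge\|(I-Q)v\|^2$. Initially $D=d_i$ and $Y=v^\top H^{(i)}v$. We maintain the invariant
$$D\ge l+12\sqrt{Ll}+100L\quad\text{when } l \text{ steps remain}. \tag{4}$$

*Shrinking $u$.* Put $\eta=\sqrt{L/D}\le1/10$ and $\tau=1/\{(1-2\eta)D\}\le\eta$. Replace $u$ by $(1-\tau)u$, and mark the new quantities with a tilde. The Woodbury identity gives
$$\tilde F=(1-\tau)(I-\tau F)^{-1}F,\qquad\tilde b=\sqrt{1-\tau}\,(I-\tau F)^{-1}b,\qquad\tilde Y=Y-\tau b^\top(I-\tau F)^{-1}b .$$
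Comparing eigenvalue by eigenvalue, we obtain $(1-\eta)D\le\operatorname{tr}\tilde F\le D$ and
$$0\le\tilde Y\le Y-\tau\|\tilde b\|^2,\qquad D-\operatorname{tr}\tilde F\le\frac\tau{1-\tau}\left(\operatorname{tr}\tilde F-\operatorname{tr}\tilde F^2\right). \tag{5}$$

*Adding a column.* Reveal the next row $g$. The step succeeds if
$$g^\top\tilde Fg\ge\operatorname{tr}\tilde F-\eta D\quad\text{and}\quad g^\top\tilde F^2g\le\operatorname{tr}\tilde F^2+\eta D .$$
Property (ii) follows from (F3). On failure, set $Y=0$ from then on.

On success, $g^\top\tilde Fg\ge(1-2\eta)D=1/\tau$. Add $Xg$ to $V$. Minimizing over its coefficient gives the new values
$$Y^+=\tilde Y+\frac{(g^\top\tilde b)^2}{g^\top\tilde Fg}\le\tilde Y+\tau(g^\top\tilde b)^2,\qquad D^+=\operatorname{tr}\tilde F-\frac{g^\top\tilde F^2g}{g^\top\tilde Fg}.$$
We have $E(g^\top\tilde b)^2=\|\tilde b\|^2$ and $E(g^\top\tilde b)^4\le C\|\tilde b\|^4$. So (5) yields the supermartingale property and (iii). It also yields
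$$D-D^+\le\frac{\tau(1+\eta)D}{1-\tau}\le\frac{1+\eta}{(1-2\eta)(1-\eta)}\le1+6\eta .$$
With $l\ge1$ steps remaining before this one, $6\eta\le6\sqrt{L/l}\le12\sqrt L(\sqrt l-\sqrt{l-1})$. Thus (4) is preserved, and (i) follows.

*Combining the runs.* Use the superscript $i$ for run $i$, and let $E_l^{(i)}$ be the event that it fails at step $l$. Runs with $d_i\ge n$ never fail. Considering the first run that does not fail,
$$\|Pv\|^2\le Y_m^{(0)}+\sum_{i\ge1}\sum_{l=1}^mY_m^{(i)}1\{E_l^{(i-1)}\}.$$
Apply the supermartingale property after step $l$, and then the Cauchy–Schwarz inequality with (ii) and (iii) at step $l$. The $(i,l)$ term has expectation at most $Ce^{-cL_{i-1}/2}Y_0^{(i)}$. For large $C_1$ this is at most $Cm^{-2}2^{-i}Y_0^{(i)}$, which proves the lemma. ∎

### 4.2 Proof of Theorem 1

Let $\lambda>0$ be any measurable function of $(y,\gamma)$. Given $(y,\gamma)$, draw $S\subset\gamma$ as in Lemma 2, with $u=1/\lambda$. We compare the law of $S$ with a family satisfying Lemma 1.

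*Averaging over the screen.* For $q\in[0,1]^p$ and $s\ne\emptyset$, put
$$\Psi_s(q)=\int\prod_{j\in s}w_j\prod_{j\notin s}\{1-q_j(1-w_j)\}\,\nu_s(dw),\qquad f_s(q)=\Psi_s(q)\prod_{j\in s}q_j .$$
By Lemma 3c, $f_s(q)=E[1\{s\subset\gamma\}\xi_s(K_\gamma)]$ when $\gamma$ has independent inclusion probabilities $q$. Lemma 3a then gives $\sum_{|s|=k}f_s(q)\le1$. Moreover, $\Psi_s$ is nonincreasing in each $q_j$.

Since $\det(I+uK_\gamma)\ge u^ke_k(K_\gamma)$, Lemma 3b gives, for $|s|=k\ge1$,
$$\Pr(S=s\mid y)\le2k\,f_s(q), \tag{6}$$
where $q$ is now the actual vector of inclusion probabilities. This holds however $\lambda$ was chosen.

*Removing the random normalization.* Put $\bar N=EN(y)$, $q_j^x=\phi\{|z_j|/(\bar Ne^x)\}$ and $\rho(x)=e^{-|x|/2}/4$. For $|s|=k\ge1$ define
$$p_s(y)=\frac1{k(k+1)}\int_{\mathbb R}f_s(q^x)\rho(x)\,dx,$$
and set $p_\emptyset=0$. Then $\sum_sp_s\le1$. By (C1), both $q_j^x/|z_j|^\delta$ and $1-q_j^x(1-w_j)$ are nonincreasing functions of $|z_j|$. So $p_s$ has the form required in Lemma 1.

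We have $q=q^{x_0}$ with $x_0=\log\{N(y)/\bar N\}$. Let $\eta=1/\{(1+\delta)k\}$. For $x\in[x_0,x_0+\eta]$, (C1) gives
$$q_j^x\le q_j\le e^{\delta\eta}q_j^x . \tag{7}$$
Hence $f_s(q)\le e\,f_s(q^x)$ on this interval, where also $\rho(x)\ge e^{-(|x_0|+1)/2}/4$. Integrating over the interval and using (6),
$$\Pr(S=s\mid y)\le72(1+\delta)k^4e^{|x_0|/2}p_s(y). \tag{8}$$

*The exponential bound.* Take $t^2=1+\kappa$ and $\theta=(1-t^{-2})/2$, and put
$$W=\theta\|P_S\epsilon\|^2-(1+\delta)|S|\log t-4\log(1+|S|)-|x_0|/2 .$$
The event $S=\emptyset$ contributes at most 1 to $Ee^W$. So (8) and Lemma 1 give $Ee^W\le73(1+\delta)$. Apply Jensen's inequality given $(y,\gamma)$, using Lemma 2 and the concavity of the logarithm. This yields
$$E\exp\left\{\theta\,\epsilon^\top H_\lambda\epsilon-(1+\delta)D_\lambda\log t-4\log(1+D_\lambda)-|x_0|/2\right\}\le73(1+\delta).$$

Enumerate the positive rationals. Choose $\lambda$ to be the first at which the expression in braces exceeds $\log\{146(1+\delta)/\alpha\}$, and $\lambda=1$ if there is none. By Markov's inequality, such a rational exists with probability at most $\alpha/2$. Outside this event, continuity extends the bound to all $\lambda\ge0$.

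By (F2) and Markov's inequality, $|x_0|\le\log(C/\alpha)$ with probability at least $1-\alpha/2$. Finally, $(\log t)/\theta\le1+\kappa$ and $1/\theta\le4/\kappa$. The theorem follows. ∎

*Proof of Remark 1.* Use $\det(I+uK)^{-1}=Ee^{-u\zeta^*K\zeta}$ in place of Lemma 3c. For fixed $u$ and a constant normalization, the same averaging shows that $p_s(y)=\Pr(S=s\mid y)$ itself satisfies Lemma 1. Jensen's inequality gives $\theta E\|P_S\epsilon\|^2\le(1+\delta)(\log t)E|S|$. Let $t\downarrow1$ and apply Lemma 2. ∎

### 4.3 Proof of Theorem 2

Let $d\ge1$, and let $\lambda$ be any data-dependent penalty with $D_\lambda\le d$. Integrate the tail bound of Theorem 1 with $\kappa^2=d^{-1}\log(1+d)$. This gives
$$E\,\epsilon^\top H_\lambda\epsilon\le(1+\delta)\left\{d+C\sqrt{d\log(1+d)}\right\}. \tag{9}$$
Condition on $(y,\gamma)$, apply Lemma 4 with $v=\epsilon$, and bound each term by (9).

Since $d_0\le m+C\sqrt{m\log(2m)}$, the first term is at most the right side of (2). Since $d_i\le C(m+i)$, the remaining terms sum to at most $C(1+\delta)$, which is absorbed by enlarging $C$. ∎

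### 4.4 Proof of Theorem 3

The function $\|P\epsilon\|^2=\sup_\beta(2\epsilon^\top Z\beta-\|Z\beta\|^2)$ is lower semicontinuous in $Z$, and unchanged by rescaling $Z$. Thus, if a rescaling of $Z$ converges in law given $y$, the fitted noise of the limit bounds $\liminf E\|P\epsilon\|^2$ from below in expectation.

Fix $n>m$ and $\mu=0$. Let $a_1,a_2,\ldots$ be equidistributed on the unit sphere, and let $p\to\infty$. Given $y$, put $b=y/\|y\|$. Then $\max_j|z_j|\to\|y\|$, and for $a$ uniform on the sphere,
$$\frac1p\sum_{j\le p}q_ja_ja_j^\top\to E\left(|a^\top b|^\delta aa^\top\right)=c_{n,\delta}(I+\delta bb^\top), \tag{10}$$
with $c_{n,\delta}>0$. The equality follows by replacing $a$ with a standard Gaussian vector and using $E|g|^{\delta+2}=(1+\delta)E|g|^\delta$ for $g\sim N(0,1)$.

*Part (a).* By Lyapunov's central limit theorem, $Z/\sqrt{pc_{n,\delta}}$ converges in law, given $y$, to a matrix with independent $N(0,I+\delta bb^\top)$ columns. Rotate $b$ to the first coordinate. Call the first row of the limit $w^\top$ and the remaining rows $B$.

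For the limit, $b^\top Pb=U/(1+U)$, where $U=w^\top(B^\top B)^{-1}w$. By the standard Wishart identity, $U$ has the law of $(1+\delta)\chi_m^2/\chi^2_{n-m}$, with independent numerator and denominator. Hence
$$\mathcal V(\phi,m)\ge n\,E\frac{(1+\delta)\chi^2_m}{(1+\delta)\chi^2_m+\chi^2_{n-m}} .$$
Let $n\to\infty$ and use Fatou's lemma to obtain $\mathcal V(\phi,m)\ge(1+\delta)m$. Theorem 2 supplies the matching upper bound.

*Part (b).* Given $y$, $K_\gamma/p$ converges in probability to the matrix in (10). Its leading eigenvalue is simple, with eigenvector $b$. So $\|P^{\rm PC}\epsilon\|^2\to\|\epsilon\|^2$ in probability, and dominated convergence completes the proof. ∎

### 4.5 Proof of Theorem 4

*Upper bound.* Suppose $\Delta<\infty$, and put $\phi_0(r)=\inf_{t\ge1}t^\Delta\phi(r/t)$. This profile satisfies (C1) with $\delta=\Delta$. Iterating the doubling inequality gives $\phi(r)\le(2t)^\Delta\phi(r/t)$ for $t\ge1$, so $\phi_0\le\phi\le2^\Delta\phi_0$.

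Repeat the proof of Theorem 1 with $q^x$ defined from $\phi_0$. The right side of (7) gains a factor $2^\Delta$, and that of (8) a factor $2^{\Delta k}$. Subtract $\Delta|S|\log2$ from $W$ to compensate, and take $\kappa=1$. In place of (9) we obtain $E\,\epsilon^\top H_\lambda\epsilon\le C(1+\Delta)d$. Lemma 4 then gives $\mathcal V(\phi,m)\le C(1+\Delta)m$.

*Lower bound.* Take $m=1$. Let $J=1$, or let $J$ be any positive integer below $2^\Delta$. There is $r\in(0,1]$ with $\phi(r)>0$ and $\phi(r/2)\le\phi(r)/J$.

Work in $\mathbb R^{J+1}$, with coordinates $0,\ldots,J$. The design contains the zeroth coordinate vector once, and each of the others $\ell$ times. Let $b$ be the median of $M=\max_{1\le j\le J}|\epsilon_j|$, so that $b^2\ge c\log(1+J)$. Set $\mu_0=b/r$ and $\mu_j=0$ for $j\ge1$.

Given $y$, as $\ell\to\infty$, $Z/\sqrt\ell$ converges in law to $(0,\sqrt{q_1}g_1,\ldots,\sqrt{q_J}g_J)$, with independent standard normal $g_j$. Use the semicontinuity noted in Section 4.4. Cross terms vanish by the sign symmetry of the $g_j$, so, with $0/0=0$,
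$$\mathcal V(\phi,1)\ge E\,\frac{\sum_{j\ge1}q_jg_j^2\epsilon_j^2}{\sum_{j\ge1}q_jg_j^2}. \tag{11}$$

The event $\{M\ge b,\ -b/2\le\epsilon_0\le0\}$ has probability at least $c$. On it, $N(y)\ge b/(2r)$ and $M/N(y)\ge r$. So the index $j_*$ attaining $M$ has $q_{j_*}\ge\phi(r)$, while every $j\ge1$ with $|\epsilon_j|\le b/4$ has $q_j\le\phi(r)/J$. The ratio in (11) is therefore at least
$$\frac{b^2}{16}\cdot\frac{g_{j_*}^2}{g_{j_*}^2+J^{-1}\sum_{j\ne j_*}g_j^2}.$$
By Jensen's inequality, its expectation given $y$ is at least $(b^2/16)E\{g_1^2/(g_1^2+1)\}$. Thus $\mathcal V(\phi,1)\ge c\log(1+J)$.

If $\Delta<\infty$, we can choose $J$ with $1+J\ge\max(2,2^\Delta)$. If $\Delta=\infty$, $J$ is arbitrary. ∎
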